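# Generalization Error of Median Boosting and the Halving Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The known generalization bounds for median boosting are inherited from voting classifiers, and they treat the response as one more input coordinate. We show that this gives the wrong dependence on the margin $\rho$, and we relate the right dependence, in both directions, to the halving problem of discrete geometry.

For inputs in $\mathbb R^d$, voting gives a sample complexity of about $\rho^{-2(d+1)/(d+2)}$. We prove a strictly smaller exponent in every dimension for every tame base class, including polynomials, bounded-size trees and fixed neural architectures, with or without localization. For lines, the exponent drops from $4/3$ to $8/7$, and to the optimal value $1$ given a recently announced bound on halving lines. Conversely, arrangements with many halving crossings yield lower bounds for every learning algorithm. In particular, pseudolines can require an exponent above $1.05$, although they satisfy the same pseudodimension and cell-counting bounds as lines.

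## 1 Introduction

MedBoost [1] combines weak regressors by a weighted median. It has become a standard tool in the theory of real-valued learning (e.g., [4]). Kégl [2] carried the margin bounds of AdaBoost [3] over to MedBoost and to its localized variant, LocMedBoost. For MedBoost, these bounds ask for a sample size of about $\rho^{-2}$ times the pseudodimension of the base class.

For a fixed base class, the classification theory has since been sharpened. Write
$$\psi(s)=\frac{2s}{s+1}.$$
The sample complexity of boosting halfspaces in $\mathbb R^s$ is of order $\rho^{-\psi(s)}$ [5, 6]. A median of affine regressors on $\mathbb R^d$ is a vote of halfspaces in $\mathbb R^{d+1}$, so these results give it the exponent $\psi(d+1)$. They do not use the fact that all these halfspaces face upward. We ask how much the response variable really costs.

In Section 2 we define the *halving exponent* $\beta$ of a base class, which measures how many substantially different ways an ensemble can be split in half. In Section 3 we prove a margin bound with exponent $\psi(\beta)$. In Section 4 we show that $\beta<d+1$ for every tame class. In Section 5 we turn halving configurations into lower bounds. The resulting exponents of $1/\rho$ are as follows.

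| Base class | From voting | Upper bound here | Lower bound |
|---|---|---|---|
| Tame, containing the affine functions | $\psi(d+1)$ | strictly below $\psi(d+1)$ | $\psi(d)$ |
| Affine, $d=2$ | $3/2$ | $10/7$ | $4/3$ |
| Affine, $d=1$ | $4/3$ | $8/7$; conditionally $1+o(1)$ | $1$ |
| A class of pseudolines | $4/3$ | – | $1.05$ |

The conditional entry uses Gu's announced bound of $T^{1+o(1)}$ on the number of halving lines of $T$ points, as reported in [10]. No other result depends on that announcement.

## 2 Median ensembles and the halving exponent

An ensemble consists of finitely many base regressors $h_t\in\mathcal H$, confidence functions $\kappa_t\in\mathcal K$ with values in $[0,1]$, and coefficients $\alpha_t\ge0$ summing to one. Its prediction $f(x)$ is a median of the values $h_t(x)$ with weights $\alpha_t\kappa_t(x)$. MedBoost is the case $\mathcal K=\{1\}$. Put
$$F^-(x,y)=\sum_t\alpha_t\kappa_t(x)\big(1-2I\{h_t(x)<y\}\big),$$
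and define $F^+$ in the same way with $I\{h_t(x)>y\}$. For a tolerance $\epsilon>0$, the margin is
$$m_f(x,y)=\min\{F^-(x,y-\epsilon),\,F^+(x,y+\epsilon)\}.$$
If $m_f(x,y)>0$, then $|f(x)-y|\le\epsilon$. The ensemble is $\rho$-robust $\epsilon$-precise at $(x,y)$, in the sense of [2], exactly when $m_f(x,y)>\rho$.

Given $n$ independent examples, let $L^{(\rho)}(f)$ be the fraction of them with $m_f\le\rho$. Let $L(f)=\mathbf P[|f(X)-Y|>\epsilon]$. We make the usual measurability assumptions. Constants, denoted by $C$ or hidden in $O(\cdot)$, may depend on the base classes. They never depend on $\epsilon$, the distribution, or the size of the ensemble.

**Removing localization.** Let
$$\mathcal H_{\mathcal K}=\{h+M\,I\{\kappa\le u\}:h\in\mathcal H,\ \kappa\in\mathcal K,\ u\in[0,1),\ M\in\mathbb R\},$$
so that $\mathcal H_{\{1\}}=\mathcal H$. Fix finitely many points $(x,y)$. Draw $u$ uniformly, and give a sufficiently large $M$ a random sign. At each of these points the resulting function $g$ satisfies
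$$\mathbf E\big[1-2I\{g(x)<y\}\big]=\kappa(x)\big(1-2I\{h(x)<y\}\big).\tag{1}$$

**Tame classes.** A class is *tame* if it lies in the closure, under pointwise convergence, of a family of $C^\infty$ functions on $\mathbb R^d$ that is definable in the real field with exponentiation. Sums and products of tame classes are tame. Thresholding also preserves tameness, because
$$I\{h\le u\}=\lim_{r\to\infty}\big(1+e^{r^2(h-u)-r}\big)^{-1}.$$
Hence the following classes are tame:

- polynomials of bounded degree;
- trees of bounded size with such polynomials in their splits and leaves;
- networks of fixed architecture with sigmoid, Gaussian, ReLU or threshold units;
- $\mathcal H_{\mathcal K}$, whenever $\mathcal H$ and $\mathcal K$ are tame.

We use two consequences of o-minimality [17, 18]. The discrete sets in a definable family have uniformly bounded size. Definable families have finite pseudodimension, a property that passes to pointwise closures.

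**The halving exponent.** Let $\mu$ be a finitely supported distribution on $\mathcal H$. The *$\mu$-distance* between $(x,y)$ and $(x',y')$ is the probability that $I\{h(x)<y\}\ne I\{h(x')<y'\}$.

We say that $\mathcal H$ *has halving exponent $\beta$* if, uniformly in $\mu$ and $\eta\in(0,1]$, the band
$$\big\{(x,y):|\mu\{h:h(x)<y\}-\tfrac12|\le\eta\big\}\tag{2}$$
contains at most $C\eta^{-\beta}$ points with pairwise $\mu$-distances greater than $\eta$.

## 3 The generalization error

**Theorem 1** *Suppose that $\mathcal H_{\mathcal K}$ has finite pseudodimension and halving exponent $\beta\ge1$, and let $n\ge2$. With probability at least $1-\delta$, every ensemble and every $\rho\in(0,1]$ satisfy*
$$L(f)\le L^{(\rho)}(f)+C\sqrt{L^{(\rho)}(f)\,\Delta}+C\Delta,\qquad \Delta=\frac{\rho^{-\psi(\beta)}\log^3n+\log(1/\delta)}{n}.$$

The key observation is that a shattered set must lie near the median of a single ensemble. We then pair up its points, following the matching method of [7].

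Recall that a function class *$\gamma$-shatters* $z_1,\dots,z_m$ if there are numbers $r_i$ such that, for each $\sigma\in\{\pm1\}^m$, some function $F$ in the class has $\sigma_i(F(z_i)-r_i)\ge\gamma$ for all $i$.

**Lemma 1** *Under the assumptions of Theorem 1, truncate the functions $F^-$ to $[-\rho,\rho]$. Every set that they $(\rho/16)$-shatter has size $O(\rho^{-\psi(\beta)}\log(2/\rho))$. The same holds for $F^+$.*

*Proof.* Let $\gamma=\rho/16$, and let $z_i=(x_i,y_i)$, $i\le m$, be shattered with witnesses $r_i$. Then $|r_i|\le\rho-\gamma$, and the shattering inequalities also hold before truncation.

For $h\in\mathcal H_{\mathcal K}$ put $v_i(h)=1-2I\{h(x_i)<y_i\}$, and let $P$ be the convex hull of the vectors $v(h)$. By (1), $P$ contains the vector of values of every $F^-$.

No linear functional separates a point of $r+[-\gamma,\gamma]^m$ from $P$: apply the shattering property to the signs of its coefficients. So $P$ contains this cube. For each $\sigma$, choose a finitely supported distribution $\mu_\sigma$ with
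$$\mathbf E_{\mu_\sigma}v(h)=r+\gamma\sigma.$$
Let $\mu$ be the average of the $\mu_\sigma$, and put $\eta=\rho^{2/(\beta+1)}\ge\rho$. Since $\mathbf E_\mu v(h)=r$, all the $z_i$ lie in the band (2).

Take a maximal collection of disjoint pairs $(i,i')$ at $\mu$-distance at most $\eta$, and let $Q$ be its size. The unpaired points are $\eta$-separated, so
$$m\le2Q+C\eta^{-\beta}.$$

For each pair put $a_i(h)=v_i(h)-v_{i'}(h)$, and set the remaining coordinates of $a(h)$ to zero. Draw $\sigma$ uniformly and then draw $h$ from $\mu_\sigma$. The marginal law of $h$ is $\mu$, so
$$\mathbf E\langle\sigma,a(h)\rangle=\gamma Q,\qquad \mathbf E\|a(h)\|^2\le4\eta Q.$$
For every $\lambda>0$,
$$\lambda\langle\sigma,a(h)\rangle-\tfrac{\lambda^2}{2}\|a(h)\|^2\le\log\sum_a\exp\Big(\lambda\langle\sigma,a\rangle-\tfrac{\lambda^2}{2}\|a\|^2\Big),$$
where the sum is over the possible values of $a(h)$. By Sauer's lemma it has at most $(m+1)^C$ terms. Each term has expectation at most one. Jensen's inequality with $\lambda=\gamma/(4\eta)$ gives
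$$\frac{\gamma^2Q}{8\eta}\le C\log(m+1).$$
Since $\eta/\rho^2=\eta^{-\beta}=\rho^{-\psi(\beta)}$, we obtain $m\le C\rho^{-\psi(\beta)}\log(m+1)$, which implies the claim.

For finitely many ensembles, $F^+(x,y)=-F^-(x,y')$ when $y'$ is slightly larger than $y$. This gives the claim for $F^+$. ∎

*Proof of Theorem 1.* Fix $\rho\ge1/(2n)$. By [20], a class with values in $[-\rho,\rho]$ that $(\rho/16)$-shatters at most $D\ge1$ points has, on any $2n$ points, a uniform $(\rho/4)$-cover of size $\exp(O(D\log^2n))$.

Truncation commutes with taking a minimum. Combining the covers for $F^-$ and $F^+$, the uniform $(\rho/2)$-covering number $\mathcal N$ of the truncated margins on $2n$ points satisfies
$$\log\mathcal N=O(\rho^{-\psi(\beta)}\log^3n).$$

Put $E(f)=\mathbf P[m_f\le0]\ge L(f)$. Bartlett's relative deviation bound [19] states that, with probability at least $1-\delta$, every $f$ satisfies
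$$E(f)\le L^{(\rho)}(f)+2\sqrt{E(f)\log(4\mathcal N/\delta)/n}.$$
Solving for $E(f)$ proves the theorem for this $\rho$. A union bound over dyadic $\rho$, together with the monotonicity of $L^{(\rho)}$, covers all $\rho\ge1/n$. For smaller $\rho$ the bound is trivial. ∎

## 4 Bounding the halving exponent

**Theorem 2** *Every tame class on $\mathbb R^d$ has a halving exponent $\beta<d+1$.*

We count vertices near a level in an arrangement of graphs. Power savings for a level are known for hyperplanes [11, 12], for plane curves [13, 14], and for special surfaces in $\mathbb R^3$ [15, 16]. We need an estimate for a whole band of levels, and for surfaces that need not be algebraic.

Like Chan [13], we compare a band with a wider one. Lemma 2 adapts Welzl's packing argument [22]. The proof of Lemma 4 borrows edge-following from [24], random sampling from [25], and successive pruning from [26].

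### 4.1 Generic arrangements

Put $N=d+1$. Fix a definable family of smooth functions, enlarged so that it is closed under adding constants. Take graphs $\Gamma_1,\dots,\Gamma_T\subset\mathbb R^N$ of functions in the family. Write $Z_J=\bigcap_{t\in J}\Gamma_t$, with $Z_\emptyset=\mathbb R^N$, and let $\varphi(z)=\|z-z_0\|^2$. We assume the following.

1. The graphs meet transversally. Thus $Z_J$ is a closed submanifold of dimension $N-|J|$, and is empty if $|J|>N$.
2. The restriction of $\varphi$ to each $Z_J$ is a Morse function.
3. A critical point of this restriction lies on no graph outside $J$.

By Sard's theorem, condition 1 holds after adding arbitrarily small constants to the functions. Condition 2 then holds for almost every $z_0$ [21]. Condition 3 fails only if $z_0$ lies in a normal space of some $Z_J$ at a point of some $Z_{J\cup\{t\}}$, $t\notin J$. These spaces sweep out a set of measure zero.

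A critical point on $Z_J$ is a *node of order $|J|$*. Nodes of order $N$ are *vertices*. Nodes on a given $Z_J$ are isolated, so by o-minimality there are at most $b$ of them, where $b\ge1$ depends only on the family.

The *level* of a point is the number of graphs strictly below it. The levels at the two ends of a path differ by at most the number of graphs that the path meets. Fix an integer $0\le k\le T$. The *$j$-band* consists of the points whose level is within $j$ of $k$, and $V(j)$ is the number of vertices in it.

For an integer $N\le j\le T$, give each node of order $r$ the *weight* $r!/j^r$. The nodes of order at most $d$ have total weight at most
$$Nb\,(T/j)^d.\tag{3}$$

**Lemma 2** *From every point there is a random path, with finitely many outcomes, that meets at most $2Nj$ graphs and ends at a node. It ends at any given node with probability at most the weight of that node.*

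*Proof.* Start with $J=\emptyset$. While $|J|<N$, fix a path in $Z_J$ from the current point to a minimum of $\varphi$ on its component.

If this path meets fewer than $j$ graphs outside $J$, follow it to its end and stop. Otherwise order these graphs by time of first contact, breaking ties by index, and choose one of the first $j$ uniformly. Move to the first contact with it, and add it to $J$.

There are at most $N$ stages, and each meets at most $j+N\le2j$ graphs. To end at a given node of order $r$, the procedure must choose exactly its $r$ graphs. Each of their $r!$ orders has probability at most $j^{-r}$. ∎

Removing the nodes of order $d$ cuts each curve $Z_J$, $|J|=d$, into at most $2b$ *arcs*. Orient them by increasing $\varphi$. Consecutive vertices on an arc differ in level by at most one. Each vertex lies on $N$ arcs. Each of these leaves one of its graphs and stays on the other $N-1$.

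Let $R$ be a set of graphs. Choose a closed side of each graph in $R$, and call the components of the intersection of these sides *chambers*. A point on no graph of $R$ belongs to exactly one chamber.

Suppose all the graphs through a vertex $v$ belong to $R$. For each of them, choose the side entered by the arc that leaves it. For the other graphs in $R$, choose the side containing $v$. Let $\Omega(v)$ be the resulting chamber at $v$.

**Lemma 3** *The number of such vertices exceeds the number of distinct chambers $\Omega(v)$ by at most $Y(R)$, the number of nodes of order at most $d$ whose graphs all belong to $R$.*

*Proof.* Each chamber is a connected manifold with corners on which $\varphi$ is proper. By conditions 1–3, its Karush–Kuhn–Tucker points are nondegenerate and have nonzero multipliers. The Morse inequalities for such constrained problems [23] say that the number of local minima is at most one plus the number of these points of index one.

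A point of index one is a node of order at most $d$, and the signs of its multipliers assign it to a single chamber. Each $v$ is a local minimum on $\Omega(v)$. Summing over the chambers $\Omega(v)$ proves the lemma. ∎

### 4.2 Bands must grow

**Lemma 4** *There are integers $K\ge3$ and $C\ge1$, depending only on $N$ and $b$, such that for $N\le j\le T/K$,*
$$V(j)\le C\big(V(Kj)-V(j)+jT^d\big).$$

The idea is to walk from a vertex into the interior of its chamber, and then to leave the band vertically. Many different chambers then contain vertices just outside the band.

*Proof.* Write $V=V(j)$ and $S=V(Kj)-V(j)$. We use the constants
$$a=\frac1{2b(2N)^N},\quad\theta=\frac a{8N^2},\quad\Lambda=6N+5,\quad q=\Big\lceil\frac{4Nb\Lambda}{a\theta^N}\Big\rceil,\quad K=(b+1)q^N,$$
and the step lengths $s_i=q^{N+1-i}j$ for $1\le i\le N+1$.

**Step 1: free vertices.** A vertex is *late* if fewer than $s_1$ vertices follow it on one of its arcs. There are at most $2bs_1T^d$ late vertices. A vertex is *free* if it is not late and, on each of its arcs, none of the next $s_1$ vertices is defined by the same $N$ graphs.

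From a vertex that is neither late nor free, jump forward at most $s_1$ places to a vertex with the same graphs. Since $\varphi$ increases, we reach a late or free vertex in fewer than $b$ jumps. This map is at most $b$-to-one, and it sends the $j$-band into the $Kj$-band. Hence the $j$-band has at least $V/b-S-2bs_1T^d$ free vertices.

If $S+2bs_1T^d\ge V/(2b)$, the lemma follows. Assume otherwise. Then the $j$-band has at least $V/(2b)$ free vertices, and $V(Kj)\le2V$.

Color the graphs with $1,\dots,N$ so that at least a fraction $N^{-N}$ of these free vertices have one graph of each color. A random coloring shows that this is possible. At such a vertex, *arc $i$* is the arc leaving the graph of color $i$. Record, for each $i$, whether it leaves upward or downward, and keep the most frequent record. This gives a set $A$ of at least $aV$ vertices.

**Step 2: walks.** A *walk* is a sequence $v_0,\dots,v_N\in A$ in which $v_i$ is one of the $s_i$ successors of $v_{i-1}$ on its arc $i$.

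Put $A_N=A$. Let $A_{i-1}$ consist of the vertices of $A_i$ for which at least $\theta s_i$ of these successors lie in $A_i$.

To bound the loss, cut each arc, from its beginning, into blocks of $s_i$ vertices. Any remainder consists of late vertices. A block meeting $A$ lies in the $Kj$-band, so there are at most $2NV/s_i$ such blocks. A discarded vertex is among the last $\lceil\theta s_i\rceil\le2\theta s_i$ members of $A_i$ in its block on arc $i$. Thus
$$|A_i\setminus A_{i-1}|\le4\theta NV,\qquad\text{and so}\qquad |A_0|\ge aV/2.$$
There are therefore at least $\frac a2\theta^NVs_1\cdots s_N$ walks.

**Step 3: leaving the band.** Along a vertical line the level increases from $0$ to $T$, in jumps of at most $N\le j$. Also $T\ge(4N+4)j$. From each vertex of $A$ we can therefore move vertically to a point whose level differs from $k$ by between $(2N+2)j$ and $(2N+3)j$. Continue from there along the random path of Lemma 2.

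This *tail* meets at most $(4N+5)j$ graphs. It ends in the $Kj$-band and outside the $j$-band. By (3), the total weight of all possible endpoints of tails is
$$W\le N!\,S/j^N+Nb\,(T/j)^d.\tag{4}$$

A *journey* is a walk followed by an outcome of the tail at $v_N$. It is a path with $N+1$ legs. Its *mass* is the probability of that outcome divided by $s_1\cdots s_N$. The journeys from a given vertex have total mass at most one. Those among them that end at a given node have mass at most the weight of that node. All journeys together have mass at least $a\theta^NV/2$.

A journey meets at most $\Lambda s_1$ graphs, and its legs after the $i$th meet at most $\Lambda s_{i+1}$.

Let $\Gamma^{(i)}$ be the graph of color $i$ through $v_0$. It contains legs $1,\dots,i-1$. Leg $i$ leaves it on the side recorded for $A$, and does not return to it because $v_{i-1}$ is free. Call the journey *$i$-bad* if a later leg meets $\Gamma^{(i)}$.

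To count the $i$-bad journeys, first choose $v_i$, in at most $V$ ways, and then all the later legs. The vertex $v_{i-1}$ shares $N-1$ known graphs with $v_i$, and its remaining graph meets a later leg. So it has at most $b\Lambda s_{i+1}$ possibilities. Each earlier $v_{l-1}$ has at most $s_l$ possibilities given $v_l$. The $i$-bad mass is therefore at most
$$Vb\Lambda s_{i+1}/s_i=Vb\Lambda/q.$$
Call a journey *good* if it is not $i$-bad for any $i$. By the choice of $q$, the good journeys have mass at least $a\theta^NV/4$.

**Step 4: sampling.** Put each graph in $R$ independently with probability $p=1/(2\Lambda s_1)$. A good journey *survives* if the graphs of $R$ that it meets are exactly the $N$ graphs through $v_0$. This has probability at least $p^N/2$.

A surviving journey stays on the chosen closed side of each $\Gamma^{(i)}$ and meets no other graph of $R$. Hence it stays in $\Omega(v_0)$. Its endpoint lies on no graph of $R$.

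Choose one starting vertex for each chamber that occurs. Surviving journeys from different chosen vertices have different endpoints, so their total mass is at most $W$. By Lemma 3 there are at most $Y(R)$ other starting vertices, and each contributes mass at most one.

Since $p\le1/j$, we have $\mathbf E\,Y(R)\le Nb(T/j)^d$. Taking expectations and using (4),
$$\frac{p^Na\theta^N}{8}\,V\le\frac{N!\,S}{j^N}+2Nb\Big(\frac Tj\Big)^d.$$
Multiply by $j^N$ and note that $pj=1/(2\Lambda q^N)$ is a constant. ∎

Put $U(j)=V(j)+jT^d$. Lemma 4 gives $U(Kj)\ge(1+1/C)U(j)$. Iterate until the width lies in $(T/K,T]$, where $U\le(b+1)T^N$. With $c=\log(1+1/C)/\log K\in(0,1)$, we obtain
$$V(j)=O(T^{N-c}j^c)\qquad\text{for all }j\ge N.\tag{5}$$

### 4.3 From vertices to weighted ensembles

*Proof of Theorem 2.* Take $M\ge1$ points of the band (2) with pairwise distances greater than $\eta$. Draw $T=\lceil C\eta^{-2}\log(2M)\rceil$ functions from $\mu$, with $C$ large. By Hoeffding's inequality, there is an outcome in which every point has level within $2\eta T$ of $T/2$, and every pair is separated by more than $3\eta T/4$ of the functions.

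Lower the points slightly, so that they lie on no graph and no indicator $I\{h(x)<y\}$ changes. By tameness we can now replace the functions by a generic smooth arrangement with the same indicators.

Apply Lemma 2 at each point, with $j=\lfloor\eta T/(8N)\rfloor$. Each path meets at most $\eta T/4$ graphs, so paths from different points cannot end at the same node. The possible endpoints for each point have total weight at least one. Hence, with $k=\lfloor T/2\rfloor$,
$$M\le\frac{N!\,V(\lceil3\eta T\rceil)}{j^N}+Nb\Big(\frac Tj\Big)^d.\tag{6}$$
By (5), $M=O(\eta^{-(N-c)})$. ∎

**Corollary 1** *If $\mathcal H$ and $\mathcal K$ are tame, the bound of Theorem 1 holds with an exponent strictly below $\psi(d+1)$. For affine regressors with $\mathcal K=\{1\}$, it holds with exponent $8/7$ if $d=1$ and $10/7$ if $d=2$.*

*If every level of $T$ generic hyperplanes in $\mathbb R^{d+1}$ has at most $T^{d+o(1)}$ vertices, then for affine regressors it holds with every exponent greater than $\psi(d)$.*

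*Proof.* The first claim combines Theorems 1 and 2.

By (6), a bound $V(j)=O(T^\beta j^{N-\beta})$ with $\beta\ge d$ gives halving exponent $\beta$. Any $j$ consecutive levels have $O(T^{4/3}j^{2/3})$ vertices for lines [8], and $O(T^{5/2}j^{1/2})$ vertices for planes [9]. This gives $\psi(4/3)=8/7$ and $\psi(5/2)=10/7$.

Finally, suppose that each level has $O(T^{d+\nu})$ vertices, where $\nu>0$. Then (6) gives $M=O(\eta^{-d}T^\nu)$. Since $T=O(\eta^{-2}\log(2M))$, it follows that $M=O(\eta^{-d-3\nu})$. ∎

Adding lines far above or below turns any level into the middle level. Gu's announced bound therefore supplies the last hypothesis for $d=1$. The recent band estimate in [33] would lower $10/7$ by a further small constant.

These bounds apply to the unmodified algorithm. Suppose that the base learner always achieves edge $\gamma$ for the cost $I\{|h(x)-y|>\epsilon\}$. By Theorem 2 of [2], LocMedBoost with robustness parameter $\gamma/2$ reaches $L^{(\gamma/2)}=0$ in $O(\gamma^{-2}\log n)$ rounds. Its output then satisfies, with probability at least $1-\delta$,
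$$L(f)=O\!\left(\frac{\gamma^{-\psi(\beta)}\log^3n+\log(1/\delta)}{n}\right).$$

## 5 Lower bounds

Call $m\ge2$ points $(x_i,y_i)$ with distinct inputs *$\rho$-hard* for $\mathcal H$ if, for every $\sigma\in\{\pm1\}^m$, some finitely supported distribution $\mu_\sigma$ on $\mathcal H$ satisfies
$$\mu_\sigma\{h:0<\sigma_i(h(x_i)-y_i)\le\epsilon\}\ge\frac{1+\rho}2\qquad\text{for all }i.$$

Label $x_i$ by $y_i+\sigma_i(\epsilon+\tau)$, with $\tau>0$ sufficiently small. For every $\sigma$ and every weighting of the points, some base regressor then has edge at least $\rho$. The two possible $\epsilon$-tubes at each input are disjoint. By the lower bound for learning all labelings of $m$ points [27], **every** learning algorithm has expected error $\Omega(\min\{1,m/n\})$ on one of these weakly learnable problems.

By [5], some $\Omega(\rho^{-\psi(d)})$ points in $\mathbb R^d$ have every labeling realized with margin $\rho$ by a vote of halfspaces. Represent each halfspace by an affine function with $0<|h(x_i)|\le\epsilon$, and put $y_i=0$. These points are $\rho$-hard for affine regressors. So the exponent $\psi(d)$ in Corollary 1 cannot be lowered.

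We now show that the halving problem also forces lower bounds. By *pseudolines* we mean continuous functions on $\mathbb R$, any two of which agree at no more than one point. Like lines, they have pseudodimension at most two, and $T$ of them determine at most $1+T(T+1)/2$ regions.

In a simple arrangement of an even number $T$ of pseudolines, a crossing is *halving* if exactly $(T-2)/2$ pseudolines pass below it.

**Theorem 3** *Suppose that $s$ members of a simple arrangement of $T$ pseudolines each have at least $B\ge2$ halving crossings. Then some finite class of pseudolines has a $\rho$-hard set of size $\Omega(sB^2/\log B)$, with $\rho=\Omega(T^{-1}B^{-3/2})$.*

*Proof.* We first build a small pattern of lines, and then place one copy of it along each pseudoline.

**The pattern.** Take the $m=B^2$ points of a square grid. Let $P\subset[0,1]^m$ be the convex hull of the vectors $(I\{h(x_i)<y_i\})_i$, where $h$ ranges over lines. It contains the all-zero and all-one vectors.

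Alexander's discrepancy bound [28] (see also [5]) states that, for any real weights $w$ on the grid, some halfplane has total weight at least $\gamma_0\|w\|_1$ in absolute value, where $\gamma_0=\Theta(B^{-3/2})$. Hence $P-P$ contains $[-\gamma_0,\gamma_0]^m$. The inequality $\operatorname{vol}(P-P)\le4^m\operatorname{vol}(P)$ of [29] gives $\operatorname{vol}(P)\ge(\gamma_0/2)^m$.

Some translate of $(\gamma_0/8)\mathbb Z^m$ therefore has at least $4^m$ points in $P$. Each of their coordinates takes at most $G=1+8/\gamma_0$ values. If their pseudodimension is $r$, their number is at most $\sum_{i\le r}\binom miG^i\le2^mG^r$ by [30]. Thus $r=\Omega(B^2/\log B)$.

Put $\gamma=\gamma_0/16$, and place thresholds midway between lattice values. We obtain a finite set $\mathcal L$ of lines, points $z_1,\dots,z_r$ in $B$ columns, and numbers $u_i\in(0,1)$ with the following property. For every $\sigma$, some distribution on $\mathcal L$ puts mass $p_i$ below $z_i$, where
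$$\sigma_i(u_i-p_i)\ge\gamma\qquad\text{for all }i.\tag{7}$$
After a perturbation, $\mathcal L$ is simple, avoids the grid points, and has no crossing on a column.

**The substitution.** An arrangement is described by the sequence of adjacent swaps in its vertical order. Conversely, every such sequence that swaps no pair twice is realized by piecewise linear pseudolines in a strip of height $\epsilon$.

Replace each original pseudoline by a bundle of two blocks, each of total weight $1/(2T)$.

- The upper block $E$ is a copy of $\mathcal L$.
- The lower block $D$ is a *ruler* of mutually noncrossing curves. Their weights are fixed so that the normalized partial sums, counted from the bottom, include all the numbers $1-u_i$.

Perform each original crossing as follows, listing blocks from bottom to top:
$$(D,E,D',E')\to(D,D',E,E')\to(D',D,E',E)\to(D',E',D,E).$$
When a ruler passes a copy of $\mathcal L$, its curves cross the whole copy one at a time. At some moment, each initial segment of the ruler is exactly the part lying below the copy.

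Between bundle crossings, let each of the $s$ selected copies perform the swaps of $\mathcal L$ in their natural order. Schedule them so that, at its $l$th halving crossing, the copy has the order of $\mathcal L$ on column $l$, for $l\le B$. No pair of curves is swapped twice.

At that crossing, the copy exchanges places with a ruler while the two occupy the middle positions. The total weight below both is $1/2-1/(2T)$. For each $z_i$ in column $l$, take the moment at which a fraction $1-u_i$ of the ruler lies below the copy. Place a test point in the gap of the copy that corresponds to $z_i$. Each intermediate order persists on an interval, so the test points can have distinct inputs.

The total weight below this test point is
$$\frac12-\frac1{2T}+\frac{1-u_i}{2T}+\frac{p_i}{2T}=\frac12+\frac{p_i-u_i}{2T}.$$
It does not depend on how weight is distributed inside any other copy. We may therefore apply (7) independently in the $s$ copies. The $sr$ test points are $(\gamma/T)$-hard. ∎

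**Corollary 2** *There is a class of pseudolines that has $\rho$-hard sets of size at least $\rho^{-1.05}$ for arbitrarily small $\rho$.*

*Proof.* By [10], for arbitrarily large $T$ there are simple arrangements of $T$ pseudolines with $\Omega(T^g)$ halving crossings, where $g=\log26/\log13>1.27$. Keep $\Theta(T^g)$ of these crossings, and regard them as the edges of a graph on the pseudolines.

Two crossings form a *diamond* if each lies between the two pseudolines of the other. The extension of Dey's bound to pseudolines [31, 32] establishes two estimates:

- any $e\ge4s$ crossings among $s$ pseudolines form $\Omega(e^3/s^2)$ diamonds;
- the halving crossings form $O(T^2)$ diamonds.

Hence any $s$ pseudolines span $O((Ts)^{2/3})$ edges of our graph.

Order the pseudolines by decreasing degree, and assign each edge to its later endpoint. For some power of two $s$, the positions in $[s,2s)$ receive $e=T^{g-o(1)}$ edges. Each of the first $s$ pseudolines then has degree at least $B=\lceil e/s\rceil$.

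These edges are spanned by fewer than $2s$ pseudolines, so $s=\Omega(e^{3/2}/T)$. Writing $B=T^\xi$, we get
$$g-1-o(1)\le\xi\le1-g/2+o(1).$$
Theorem 3 gives a $\rho$-hard set of size $T^{g+\xi-o(1)}$ with $1/\rho=\Theta(T^{1+3\xi/2})$. The ratio $(g+\xi)/(1+3\xi/2)$ decreases in $\xi$, so it is at least
$$\frac{4+2g}{10-3g}-o(1)>1.056-o(1).$$
Finally, place the classes for different $T$ in disjoint horizontal strips and take their union. ∎

## 6 Conclusion

The margin bounds that median boosting inherits from voting in dimension $d+1$ can be improved by a power of the margin for every tame base class. The improvement is controlled by the halving exponent, and halving configurations in turn produce hard learning problems. Given Gu's bound, lines have exponent exactly one while pseudolines can have a larger exponent, a difference that pseudodimension and cell counts do not detect.

We have not determined the exact exponent in general. The saving in Theorem 2 is small and depends on the class. For affine regressors, Corollary 1 reduces the equality with $\psi(d)$ to the halving hyperplane conjecture. We leave open whether $\psi(d)+o(1)$ suffices for every tame class.
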